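\documentclass[reqno,11pt]{amsart}

\usepackage[a4paper,margin=24mm]{geometry}
\usepackage{mathtools,amssymb}
\usepackage[noadjust]{cite}
\usepackage[shortlabels]{enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\entropy}{\mathbf H}
\newcommand{\E}{\mathbb E}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Complete monotonicity and entropy of Bessel and CIR processes]{Complete monotonicity properties of the Shannon entropy of squared Bessel and Cox--Ingersoll--Ross processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

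\begin{abstract}
We study derivatives of all orders of the Shannon entropy of the one-dimensional distributions of squared Bessel and Cox--Ingersoll--Ross (CIR) processes with a deterministic positive initial value. We first prove that, for a noncentral chi-squared distribution with more than one degree of freedom, the derivative of the entropy in the noncentrality parameter is completely monotone. We then prove that, under the Feller condition, the time derivative of the entropy of the squared Bessel process is completely monotone. Under the same condition, the CIR process with drift $a-br$ has this property if and only if $b\le0$. Finally, we show that the Gaussian completely monotone conjecture, which is false for general initial distributions, holds at all orders and all times for the uniform distribution on a sphere in $\real^d$, for every $d\ge2$.
\end{abstract}


\maketitle

\section{Introduction}

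For several classical families of distributions, the Shannon entropy is an increasing and concave function of the natural parameter. Sometimes these two properties are the first in an infinite sequence: the derivatives of the entropy alternate in sign, that is, the first derivative is \emph{completely monotone}. Results of this type for the Poisson and related distributions can be found in \cite{Yu,Rasa}, and the dependence of various entropies on parameters is studied in \cite{BMR}. For the noncentral chi-squared distribution the question is harder, because the entropy contains the expected logarithm of a Bessel function, and one usually works with bounds \cite{BarlettaRini}.

For a stochastic process the natural parameter is time, and the corresponding question goes back to McKean \cite{McKean}. Let $X$ be a random vector in $\real^d$, and let $N$ be an independent standard Gaussian vector. The \emph{Gaussian completely monotone conjecture} of Cheng and Geng \cite{ChengGeng} asserts that the Shannon entropy satisfies
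\begin{equation}\label{gcm}
(-1)^{n-1}\frac{d^n}{dt^n}\entropy_S\bigl(X+\sqrt t\,N\bigr)\ge0,\qquad t>0,\quad n\ge1.
\end{equation}
These inequalities are known for $n\le2$ in every dimension \cite{Costa}, for $n\le4$ if $d=1$ \cite{ChengGeng}, for $n\le3$ if $d\le4$ \cite{GYG}, and for $n\le5$ if $X$ is log-concave \cite{Wang}. In 2026, Gu and Sellke \cite{GuSellke} disproved the conjecture with a counterexample for $d=1$, $n=5$. Further counterexamples, including log-concave ones in every dimension, are given in \cite{ZouHex,ZouLog}. Thus \eqref{gcm} at all orders is a special property of the initial distribution, and it is natural to ask which distributions, and which diffusions, have it.

We consider this question for the squared Bessel and Cox--Ingersoll--Ross (CIR) processes started from a deterministic positive point. Kucha, Mishura, and Ralchenko \cite{KMR} studied the entropies of their one-dimensional distributions as functions of time and of the parameters. They found the limits as $t\to\infty$ and as the mean-reversion parameter $b$ tends to zero. Our results concern the Shannon entropy at all times and its derivatives of all orders.

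The main result is that, under the Feller condition, the time derivative of the Shannon entropy of the squared Bessel process is completely monotone. Under the same condition, the CIR process has this property exactly when $b\le0$. For $b>0$, neither the derivative nor its negative is completely monotone on any half-line. So, although the entropy is continuous as $b\downarrow0$ by \cite{KMR}, the signs of its derivatives separate the ergodic regime from the non-ergodic one.

We then deduce that \eqref{gcm} holds for all $n$ and $t$ when $X$ is uniformly distributed on a sphere in $\real^d$, $d\ge2$. The general results quoted above cover at most five orders, and we are not aware of an earlier result of all orders for these distributions. We also show that, for the same inputs, the minimum mean-square error in Gaussian noise is a completely monotone function of the signal-to-noise ratio.

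The positive results come from one integral representation of the entropy of the noncentral chi-squared distribution with $k>1$ degrees of freedom. It shows that the derivative of this entropy in the noncentrality parameter is completely monotone, and it also restricts the shape of the representing measure. The shape is needed because time is inversely proportional to the noncentrality. For $k\ge3$ we obtain the representation from a maximum principle for a hyperbolic equation, in the spirit of Weinberger \cite{Weinberger} and of Ch\'ebli's work on positive product formulas \cite{Chebli}. For $1<k<3$ that principle does not apply. There we use analytic continuation, a formula of Hamana and Matsumoto \cite{HM} for ratios of Macdonald functions, and the series for the density of a Bessel hitting time \cite{Kent}.

Section~\ref{sec:prelim} introduces the notation and gives a formula for the first derivative of the entropy. The integral representation is established in Section~\ref{sec:chi}. In Section~\ref{sec:time} it is applied to the squared Bessel process, the CIR process, and the uniform distribution on a sphere. The Appendix contains the results on Bessel functions on which the proofs rest.

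\section{Preliminaries}\label{sec:prelim}

For a random variable or vector $X$ with probability density function (PDF) $f$, the Shannon entropy is $\entropy_S(X)=-\int f\log f$. In the scalar case, $\entropy_S(CX)=\entropy_S(X)+\log C$ for $C>0$. The standard properties of the Bessel functions $J_\nu$, $I_\nu$, $K_\nu$ used below can be found in \cite{Watson}.

\subsection{The noncentral chi-squared distribution and its entropy}

\begin{definition}
Let $k,\lambda>0$ and $\nu=k/2-1$. A \emph{noncentral chi-squared} random variable $X_{k,\lambda}$ has the PDF
\[
\tfrac12e^{-(x+\lambda)/2}(x/\lambda)^{\nu/2}I_\nu\bigl(\sqrt{\lambda x}\,\bigr),\qquad x>0.
\]
\end{definition}

Let $j_1<j_2<\dots$ be the positive zeros of $J_\nu$, and put $z_n=j_n^2/4$. The entire function
\begin{equation}\label{Phi}
\Phi(z)=\sum_{n=0}^\infty\frac{z^n}{n!\,(\nu+1)_n}
=\Gamma(\nu+1)z^{-\nu/2}I_\nu\bigl(2\sqrt z\,\bigr)
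=\prod_{n=1}^\infty\Bigl(1+\frac z{z_n}\Bigr)
\end{equation}
satisfies $z\Phi''+(\nu+1)\Phi'=\Phi$. Here $(c)_n=\Gamma(c+n)/\Gamma(c)$. Define
\begin{equation}\label{Psi}
w(z)=\frac{z\Phi'(z)}{\Phi(z)},\qquad
\Psi(z)=w'(z)\Phi(z)=\Phi(z)\sum_{n=1}^\infty\frac{z_n}{(z+z_n)^2}.
\end{equation}
Then $\Psi(0)=1/(\nu+1)$, and
\begin{equation}\label{riccati}
zw'+w^2+\nu w=z.
\end{equation}
It is convenient to rescale and write
\[
h(\theta)=\entropy_S\bigl(\tfrac12X_{k,2\theta}\bigr),
\qquad\text{so that}\qquad
\entropy_S(X_{k,\lambda})=h(\lambda/2)+\log2.
\]
Throughout, $Z$ is a gamma random variable with PDF $y^\nu e^{-y}/\Gamma(\nu+1)$.

\begin{lemma}[Derivative of the entropy]\label{l:derivative}
For all $k>0$ and $\theta>0$,
\begin{equation}\label{hprime}
h'(\theta)=e^{-\theta}\,\E\Psi(\theta Z).
\end{equation}
\end{lemma}

\begin{proof}
The PDF of $\frac12X_{k,2\theta}$ is $f(y)=e^{-\theta-y}y^\nu\Phi(\theta y)/\Gamma(\nu+1)$. Put $V(y)=w(\theta y)/\theta$. Then $\partial_\theta f=(V-1)f$, while \eqref{riccati} gives $\partial_y(Vf)=(1-V)f$. Integrating by parts twice, we obtain
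\[
h'(\theta)=\int_0^\infty\partial_y(Vf)\log f\,dy
=-\int_0^\infty V\,\partial_yf\,dy
=\int_0^\infty w'(\theta y)f(y)\,dy,
\]
which is \eqref{hprime}. Differentiation under the integral is justified by a majorant $Cy^\nu(1+\abs{\log y})e^{-y/2}$, valid locally uniformly in $\theta$. The boundary terms vanish because $V(y)=O(y)$.
\end{proof}

\subsection{Completely monotone functions}

\begin{definition}
A smooth function $F$ is \emph{completely monotone} on $(t_0,\infty)$ if $(-1)^nF^{(n)}\ge0$ there for all $n\ge0$. If no interval is specified, then $t_0=0$.
\end{definition}

By Bernstein's theorem, such functions are exactly the Laplace transforms of nonnegative measures on $[0,\infty)$. Sums and products of completely monotone functions are completely monotone. So is $F\circ\phi$, if $\phi>0$ and both $F$ and $\phi'$ are completely monotone. Finally, a positive function $F$ is completely monotone whenever $-(\log F)'$ is. See \cite[Chapters 1, 3, 5]{SSV}.

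For $\gamma>0$, let
\[
\Omega_\gamma(s)=\sum_{n=0}^\infty\frac{(-s)^n}{n!\,(\gamma)_n}
=\Gamma(\gamma)s^{(1-\gamma)/2}J_{\gamma-1}\bigl(2\sqrt s\,\bigr),\qquad s\ge0.
\]
In particular, $\Omega_{1/2}(s)=\cos2\sqrt s$ and $\Omega_1(s)=J_0(2\sqrt s)$. If $\gamma'>\gamma$, then $\Omega_{\gamma'}(s)$ is the average of $\Omega_\gamma(sy)$ over $y$ with respect to the beta distribution with parameters $\gamma$ and $\gamma'-\gamma$. Hence
\begin{equation}\label{omega-bound}
\abs{\Omega_\gamma}\le1\quad\text{for }\gamma\ge\tfrac12,
\end{equation}
and the numbers $\omega_\gamma=-\min_{s\ge0}\Omega_\gamma(s)$ are nonincreasing in $\gamma\ge\frac12$. The classical minima of $J_0(x)$ and $2J_1(x)/x$ are $-0.4027\ldots$ and $-0.1322\ldots$, so
\begin{equation}\label{omega-values}
\omega_1<0.403,\qquad\omega_2<0.133.
\end{equation}

The next lemma will be used to pass from the noncentrality parameter to time.

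\begin{lemma}[Inversion of the argument]\label{l:inversion}
Let $\gamma,\rho>0$, let $\Xi$ be a positive random variable with finite mean, and suppose that
\[
F'(\theta)=\E\int_0^\Xi e^{-\theta q}\Bigl(1-\frac q\Xi\Bigr)^{\gamma-1}dq,\qquad\theta>0.
\]
Then
\[
\frac d{dt}F(\rho/t)=\int_0^\infty e^{-ts}\bigl(\E\Omega_\gamma(\rho s\Xi)-1\bigr)\,ds,\qquad t>0.
\]
\end{lemma}

\begin{proof}
Termwise integration gives
\[
\frac{e^{-\rho q/t}}{t^2}=\int_0^\infty e^{-ts}s\,\Omega_2(\rho sq)\,ds,
\qquad
\int_0^\Xi\rho s\,\Omega_2(\rho sq)\Bigl(1-\frac q\Xi\Bigr)^{\gamma-1}dq=1-\Omega_\gamma(\rho s\Xi).
\]
Insert these identities into $-\rho t^{-2}F'(\rho/t)$. Fubini's theorem applies since $\abs{\Omega_2}\le1$ and $\E\Xi<\infty$.
\end{proof}

\section{Entropy of the noncentral chi-squared distribution as a function of the noncentrality parameter}\label{sec:chi}

This section establishes the representation on which the rest of the paper is based.

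\begin{theorem}\label{thm:chi}
Let $k>1$ and $\gamma=\min\{1,(k-1)/2\}$. There is a positive random variable $\Xi$, whose distribution depends only on $k$ and has mean $4\gamma/k$, such that
\begin{equation}\label{representation}
h'(\theta)=\frac12\,\E\int_0^\Xi e^{-\theta q}\Bigl(1-\frac q\Xi\Bigr)^{\gamma-1}dq,\qquad\theta>0.
\end{equation}
In particular,
\[
(-1)^{n-1}\frac{d^n}{d\lambda^n}\entropy_S(X_{k,\lambda})>0\qquad\text{for all }\lambda>0\text{ and }n\ge1.
\]
\end{theorem}

\begin{proof}
It suffices to prove \eqref{representation}. The mean of $\Xi$ is then found by letting $\theta\downarrow0$, since $h'(0+)=\Psi(0)=2/k$.

\emph{Case $k\ge3$.} Here $\nu\ge\frac12$ and $\gamma=1$, so the claim is that $1-2\theta h'(\theta)=\E e^{-\theta\Xi}$. By Lemma~\ref{l:division},
\begin{equation}\label{division}
2\Psi(z)=\int_0^1m(y)\Phi(yz)\,dy+\frac\nu z\int_{[0,1)}\Bigl(1-\frac{\Phi(cz)}{\Phi(z)}\Bigr)\Pi(dc),\qquad z>0,
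\end{equation}
where $m\colon[0,1]\to[0,1]$ is continuous and nondecreasing, $m(1)=1$, and $\Pi$ is a nonnegative measure of total mass $\abs\Pi\le m(0)$. For $c\in[0,1)$, the product formula \eqref{Phi} gives
\begin{equation}\label{Tc}
\frac{\Phi(cz)}{\Phi(z)}=\prod_{n=1}^\infty\Bigl(c+\frac{1-c}{1+z/z_n}\Bigr)=\E e^{-zT_c}
\end{equation}
for a finite nonnegative random variable $T_c$. Moreover, for $y,\tau\ge0$,
\[
\E\Phi(y\theta Z)=e^{y\theta},\qquad
\nu\,\E\frac{1-e^{-\theta\tau Z}}{Z}=1-(1+\theta\tau)^{-\nu}.
\]
Substituting \eqref{division} into \eqref{hprime}, we therefore obtain
\[
2\theta h'(\theta)=\theta\int_0^1m(y)e^{-\theta(1-y)}dy
+e^{-\theta}\int\bigl(1-\E(1+\theta T_c)^{-\nu}\bigr)\Pi(dc).
\]
After integration by parts, this becomes
\[
1-2\theta h'(\theta)=\int_0^1e^{-\theta(1-y)}dm(y)+\bigl(m(0)-\abs\Pi\bigr)e^{-\theta}
+e^{-\theta}\int\E(1+\theta T_c)^{-\nu}\,\Pi(dc).
\]
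Each of the three terms is the Laplace transform of a nonnegative measure on $(0,\infty)$. Their masses are $1-m(0)$, $m(0)-\abs\Pi$, and $\abs\Pi$, which add up to $1$. This proves the claim.

\emph{Case $1<k<3$.} Here $\abs\nu<\frac12$ and $\gamma=\nu+\frac12$. By Lemma~\ref{l:stieltjes}, there is a positive random variable $\Xi$ such that
\begin{equation}\label{stieltjes}
\zeta^\gamma\int_0^\infty\theta^\gamma e^{-\zeta\theta}h'(\theta)\,d\theta
=\frac{\Gamma(\gamma)}2\,\E\frac\Xi{\Xi+\zeta},\qquad\zeta>0.
\end{equation}
The same transform of the right-hand side of \eqref{representation} equals
\[
\frac{\Gamma(\gamma+1)}2\,\zeta^\gamma\,\E\int_0^\Xi\frac{(1-q/\Xi)^{\gamma-1}}{(q+\zeta)^{\gamma+1}}\,dq
=\frac{\Gamma(\gamma)}2\,\E\frac\Xi{\Xi+\zeta},
\]
as one sees by differentiating $\bigl((\Xi-q)/(q+\zeta)\bigr)^\gamma$ in $q$. Now \eqref{representation} follows from the uniqueness of the Laplace transform.
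\end{proof}

\begin{remark}
Monotonicity and concavity in $\lambda$ also follow from general principles. Indeed, $\lambda\mapsto X_{k,\lambda}$ can be realized as a process with stationary independent increments, and the entropy of sums is submodular \cite{Madiman}. That argument says nothing about $n\ge3$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:chi} does not extend to all the entropies considered in \cite{KMR}. By Weber's second exponential integral, the R\'enyi entropy of order $2$ of $\frac12X_{2,2\theta}$ equals $\log2+\theta-\log I_0(\theta)$. Its derivative is $1-\theta/2+\theta^3/16+O(\theta^5)$, so its fourth derivative is positive near zero.
\end{remark}

\section{Entropies of squared Bessel and Cox--Ingersoll--Ross processes as functions of time}\label{sec:time}

Let $a,\sigma>0$ and $b\in\real$, and let $W$ be a Wiener process. The CIR process $r$ and the squared Bessel process $Y$ are the nonnegative solutions of
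\begin{equation}\label{sde}
dr_t=(a-br_t)\,dt+\sigma\sqrt{r_t}\,dW_t,\qquad
dY_t=a\,dt+\sigma\sqrt{Y_t}\,dW_t,
\end{equation}
with a deterministic initial value $r_0=Y_0>0$. Put $k=4a/\sigma^2$ and $\rho=2Y_0/\sigma^2$. The Feller condition is
\begin{equation}\label{feller}
2a\ge\sigma^2,\qquad\text{that is,}\qquad k\ge2.
\end{equation}
It is well known (see, e.g., \cite{GJY}) that
\begin{equation}\label{laws}
Y_t\eqd\frac{\sigma^2t}4X_{k,2\rho/t},\qquad
r_t\eqd e^{-bt}Y_{\phi(t)},\qquad
\phi(t)=\int_0^te^{bs}ds.
\end{equation}
Thus, for $k>1$ and fixed $t>0$, Theorem~\ref{thm:chi} shows at once that the derivative of $\entropy_S(r_t)$ in the initial value $r_0$ is completely monotone. We now turn to the dependence on time. Below, $\gamma$ and $\Xi$ are as in Theorem~\ref{thm:chi}.

\subsection{The squared Bessel process}

\begin{theorem}[Complete monotonicity in time]\label{thm:bessel}
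Let $Y$ be the squared Bessel process \eqref{sde} with deterministic $Y_0>0$, and let the Feller condition \eqref{feller} hold. Then
\begin{equation}\label{time-rep}
\frac d{dt}\entropy_S(Y_t)=\int_0^\infty e^{-ts}\,\frac{1+\E\Omega_\gamma(\rho s\Xi)}2\,ds,\qquad t>0,
\end{equation}
and this function is completely monotone. More precisely,
\begin{equation}\label{time-bounds}
0<(-1)^{n-1}\frac{d^n}{dt^n}\entropy_S(Y_t)\le\frac{(n-1)!}{t^n}\qquad\text{for all }t>0\text{ and }n\ge1.
\end{equation}
If $k\ge3$, the lower bound can be replaced by $0.29\,(n-1)!\,t^{-n}$.
\end{theorem}

\begin{proof}
By \eqref{laws},
\begin{equation}\label{HY}
\entropy_S(Y_t)=\log\frac{\sigma^2t}2+h(\rho/t).
\end{equation}
By Theorem~\ref{thm:chi}, Lemma~\ref{l:inversion} applies to $F=2h$. Together with $1/t=\int_0^\infty e^{-ts}ds$, it gives \eqref{time-rep}.

The Feller condition is equivalent to $\gamma\ge\frac12$. By \eqref{omega-bound}, the fraction in \eqref{time-rep} then takes values in $[0,1]$. It is continuous and equals $1$ at $s=0$. Differentiating under the integral sign, we obtain \eqref{time-bounds}. If $k\ge3$, then $\gamma=1$, and by \eqref{omega-values} the fraction is at least $(1-\omega_1)/2>0.29$.
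\end{proof}

\begin{remark}
It is shown in \cite{KMR} that $\entropy_S(Y_t)\to\infty$. By \eqref{HY} and the upper bound in \eqref{time-bounds}, the difference $\entropy_S(Y_t)-\log(\sigma^2t/2)-\entropy_S(Z)$ is a completely monotone function tending to zero.
\end{remark}

\begin{remark}
Some lower bound on $k$ is needed in Theorem~\ref{thm:bessel}. For $k=1$ we have $\Psi(x^2/4)=x^{-1}\sinh x+1/\cosh x$, and \eqref{hprime} gives
\[
h'(\theta)=\frac12\int_0^1\frac{e^{-\theta q}}{\sqrt{1-q}}\,dq
+\frac{e^{-\theta}}{\sqrt{\pi\theta}}\int_0^\infty\frac{e^{-x^2/(4\theta)}}{\cosh x}\,dx.
\]
Take $\rho=1$. The Laplace transform of $\sin2\sqrt s$ is $\sqrt\pi\,t^{-3/2}e^{-1/t}$. Using this and Lemma~\ref{l:inversion}, we see that $\frac d{dt}\entropy_S(Y_t)$ is the Laplace transform of
\[
\frac{1+\cos2\sqrt s}2-\frac1\pi\int_0^{2\sqrt s}\frac{\sin\sqrt{4s-x^2}}{\cosh x}\,dx
=\frac{1+\cos2\sqrt s-\sin2\sqrt s}2+o(1),\qquad s\to\infty.
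\]
This continuous function takes negative values, so complete monotonicity fails for $k=1$. We do not determine for which $k\in(1,2)$ it holds.
\end{remark}

\subsection{The CIR process}

\begin{theorem}[Transition at $b=0$]\label{thm:cir}
Let $r$ be the CIR process \eqref{sde} with deterministic $r_0>0$, and let the Feller condition \eqref{feller} hold.
\begin{enumerate}
\item If $b\le0$, then $\frac d{dt}\entropy_S(r_t)$ is completely monotone on $(0,\infty)$.
\item If $b>0$, then neither $\frac d{dt}\entropy_S(r_t)$ nor $-\frac d{dt}\entropy_S(r_t)$ is completely monotone on any half-line $(t_0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $F(t)=\frac d{dt}\entropy_S(Y_t)$. By \eqref{laws},
\[
\frac d{dt}\entropy_S(r_t)=-b+e^{bt}F(\phi(t)).
\]
For $b\le0$, the function $\phi'(t)=e^{bt}$ is completely monotone, and so is $F$ by Theorem~\ref{thm:bessel}. The assertion follows.

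(2) Let $\sum_n\psi_nz^n$ be the Taylor series of $\Psi$ at zero. Its radius of convergence is finite, since $\Psi$ has a pole at $-z_1$ by \eqref{Psi}. For every $l$, the remainder $\Psi(z)-\sum_{n<l}\psi_nz^n$ is bounded in modulus by $C_lz^le^z$ on $[0,\infty)$. Hence \eqref{hprime} yields the asymptotic expansion
\[
e^\theta h'(\theta)\sim\sum_{n=0}^\infty\psi_n(\nu+1)_n\theta^n,\qquad\theta\downarrow0,
\]
and this series has radius of convergence zero. With $s=e^{-bt}$, formulas \eqref{laws} and \eqref{HY} give
\[
\frac d{dt}\entropy_S(r_t)=\frac{bs}{1-s}-\frac{b^2\rho s}{(1-s)^2}\,h'\Bigl(\frac{b\rho s}{1-s}\Bigr)
\sim\sum_{n=1}^\infty d_ns^n,\qquad s\downarrow0,
\]
for some real $d_n$. The substitution $\theta=b\rho s/(1-s)$ is analytic and invertible near zero, so $\sum_nd_ns^n$ also has radius of convergence zero.

Suppose that $\pm\frac d{dt}\entropy_S(r_t)=\int e^{-tq}\Lambda(dq)$ for $t>t_0$, with a nonnegative measure $\Lambda$. Since $e^{bt}\int e^{-tq}\Lambda(dq)\to\pm d_1$ as $t\to\infty$, we have $\Lambda([0,b))=0$ and $\Lambda(\{b\})=\pm d_1$. Remove this atom and repeat the argument with $e^{2bt}$, and so on. We find that $\Lambda=\pm\sum_nd_n\delta_{nb}$. Then $\sum_n\abs{d_n}e^{-nbt}<\infty$ for $t>t_0$, which is a contradiction.
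\end{proof}

\subsection{The Gaussian completely monotone conjecture for spheres}

\begin{theorem}\label{thm:sphere}
Let $d\ge2$, let $U$ be uniformly distributed on a sphere of radius $R>0$ in $\real^d$, and let $N$ be an independent standard Gaussian vector. Then the following statements hold.
\begin{enumerate}
\item For all $t>0$ and $n\ge1$,
\[
(-1)^{n-1}\frac{d^n}{dt^n}\entropy_S\bigl(U+\sqrt t\,N\bigr)>0.
\]
\item The minimum mean-square error
$\operatorname{mmse}(\tau)=\E\abs{U-\E[U\mid\sqrt\tau\,U+N]}^2$
is a completely monotone function of $\tau>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that the sphere is centered at the origin. Let $k=d$, $\nu=d/2-1$, and $\rho=R^2/2$. The vector $\sqrt\tau\,U+N$ is rotationally invariant, and its squared norm is distributed as $X_{d,2\rho\tau}$. Passing to polar coordinates, we get
\begin{equation}\label{polar}
\entropy_S\bigl(\sqrt\tau\,U+N\bigr)=h(\rho\tau)+\nu\,h_0(\rho\tau)+C_d,
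\qquad h_0(\theta)=\E\log X_{d,2\theta},
\end{equation}
where $C_d$ depends only on $d$. The law of $\frac12X_{d,2\theta}$ is a mixture of gamma laws with shapes $\nu+1+n$ and Poisson weights $e^{-\theta}\theta^n/n!$. Raising the shape of a gamma law from $c$ to $c+1$ increases its expected logarithm by $1/c$. Therefore
\begin{equation}\label{h0}
h_0'(\theta)=e^{-\theta}\sum_{n=0}^\infty\frac{\theta^n}{n!\,(\nu+1+n)}=\int_0^1e^{-\theta q}(1-q)^\nu dq.
\end{equation}

(1) We have $\entropy_S(U+\sqrt t\,N)=(\nu+1)\log t+\entropy_S(t^{-1/2}U+N)$. Apply Lemma~\ref{l:inversion} to $2h$ as before, and to $h_0$ with $\Xi$ replaced by $1$ and $\gamma$ by $\nu+1$. This gives
\[
\frac d{dt}\entropy_S\bigl(U+\sqrt t\,N\bigr)
=\int_0^\infty e^{-ts}\left[\frac{1+\E\Omega_\gamma(\rho s\Xi)}2+\nu\,\Omega_{\nu+1}(\rho s)\right]ds.
\]
If $d=2$, then $\nu=0$, and the assertion follows from Theorem~\ref{thm:bessel}. If $d\ge3$, the first term in the brackets exceeds $0.29$, while the second exceeds $-0.26$ by Lemma~\ref{l:minima}. So the expression in the brackets is positive, and the assertion follows.

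(2) By the identity of Guo, Shamai, and Verd\'u \cite{GSV},
$\operatorname{mmse}(\tau)=2\frac d{d\tau}\entropy_S(\sqrt\tau\,U+N)$.
By \eqref{polar}, this equals $R^2\bigl(h'(\rho\tau)+\nu h_0'(\rho\tau)\bigr)$. Both terms are completely monotone by \eqref{representation} and \eqref{h0}.
\end{proof}

\begin{remark}
McKean's conjecture \cite{McKean} is stronger than \eqref{gcm}: it compares each derivative with that of a Gaussian input of the same variance. Theorem~\ref{thm:sphere} does not decide whether spheres satisfy this stronger inequality.
\end{remark}

\appendix
\section{Auxiliary results}

\subsection{A positive decomposition of $\Psi$ for $k\ge3$}

In this subsection, $\nu\ge\frac12$ and $\kappa=\nu^2-\frac14\ge0$. Let $L=\partial^2-\kappa/(\cdot)^2$ be the Bessel operator, with a subscript indicating the variable on which it acts. We work in the triangle $\Delta=\{(u,v):0<v\le u\le1\}$ and use the characteristic coordinates
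\[
\xi=1-\frac{u+v}2,\qquad\eta=\frac{u-v}2.
\]
The diagonal $u=v$ is the line $\eta=0$, and the side $u=1$ is the line $\xi=\eta$. We have
\[
\partial_u=\tfrac12(\partial_\eta-\partial_\xi),\qquad
\partial_v=-\tfrac12(\partial_\xi+\partial_\eta),\qquad
L_v-L_u=\partial_\xi\partial_\eta-Q,
\]
where $Q=\kappa(v^{-2}-u^{-2})$ is nonnegative on $\Delta$ and vanishes on the diagonal. Define
\[
(\mathcal VP)(\xi,\eta)=\int_\eta^\xi\!\int_0^\eta(QP)(\xi',\eta')\,d\eta'\,d\xi'.
\]
This operator preserves nonnegativity. On each compact triangle $\Delta\cap\{v\ge\varepsilon\}$, induction gives
\begin{equation}\label{volterra}
\abs{\mathcal V^nP}\le\|P\|\,(\|Q\|\eta)^n/n!,
\end{equation}
where the norms are suprema over that triangle.

\begin{lemma}[Maximum principle]\label{l:maximum}
Let $P$ be smooth on $\Delta$ with $P(1,v)=0$, and suppose that the restriction of $P$ to the diagonal is nondecreasing in $\xi$.
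\begin{enumerate}[$(i)$]
\item If $(L_v-L_u)P\ge0$, then $P\ge0$.
\item If $(L_v-L_u)P=0$ and the restriction to the diagonal is also convex, then $P_v\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_0(\xi)$ denote the restriction to the diagonal.

$(i)$ Integrating $P_{\xi\eta}\ge QP$ over $[\eta,\xi]\times[0,\eta]$ gives
$P\ge P_0(\xi)-P_0(\eta)+\mathcal VP\ge\mathcal VP$.
Hence $P\ge\mathcal V^nP$ for all $n$, and $\mathcal V^nP\to0$ by \eqref{volterra}.

$(ii)$ The function $-P_v$ vanishes for $u=1$. By $(i)$, it satisfies $(L_v-L_u)(-P_v)=2\kappa v^{-3}P\ge0$. On the diagonal $P_{\xi\eta}=0$, so $P_\eta$ is constant there, and $-P_v=\frac12(P_0'+P_\eta)$ is nondecreasing in $\xi$. Now apply $(i)$ to $-P_v$.
\end{proof}

\begin{lemma}\label{l:division}
Let $\nu\ge\frac12$. There exist a continuous nondecreasing function $m\colon[0,1]\to[0,1]$ with $m(1)=1$ and a nonnegative measure $\Pi$ on $[0,1)$ of total mass at most $m(0)$ such that \eqref{division} holds.
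\end{lemma}

\begin{proof}
\emph{Step 1: a kernel and its signs.}
By \eqref{volterra}, the series $p=\sum_{n\ge0}\mathcal V^n(1-u)$ converges locally uniformly on $\Delta$ and solves $p=\xi-\eta+\mathcal Vp$. Since $\mathcal V$ raises the order of smoothness by one, $p$ is smooth on $\Delta$. It satisfies
\begin{equation}\label{goursat}
L_up=L_vp,\qquad p(1,v)=0,\qquad p(u,u)=1-u.
\end{equation}
On the diagonal $p_\xi=1$ and $p_\eta=-1$, that is,
\begin{equation}\label{diagonal}
p_u(u,u)=-1,\qquad p_v(u,u)=0.
\end{equation}

The function $\tilde p=-L_vp=-L_up$ also solves $L_u\tilde p=L_v\tilde p$ and vanishes for $u=1$. To find it on the diagonal, put $P=-p_v$, so that $\tilde p=P_v+\kappa v^{-2}p$. On the diagonal we have $P=0$, and hence $P_v=-\frac12P_\eta$. We also have $P_{\xi\eta}=2\kappa(1-u)u^{-3}$ there. Since $u=1-\xi$ on the diagonal,
\[
\frac d{d\xi}\,\tilde p\big|_{\eta=0}
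=-\frac{\kappa(1-u)}{u^3}+\frac\kappa{u^2}+\frac{2\kappa(1-u)}{u^3}
=\frac\kappa{(1-\xi)^3}.
\]
Thus the restrictions of both $p$ and $\tilde p$ to the diagonal are nondecreasing and convex in $\xi$. Lemma~\ref{l:maximum} yields
\begin{equation}\label{signs}
p\ge0,\qquad p_v\le0,\qquad\tilde p\ge0,\qquad\tilde p_v\le0.
\end{equation}

\emph{Step 2: the function $m$.}
We shall twice use the identity
\begin{equation}\label{concave}
L\bigl[v^{1/2-\nu}g(v^{2\nu})\bigr]=4\nu^2v^{3\nu-3/2}g''(v^{2\nu}).
\end{equation}
Let $\ell(v)=-p_u(1,v)$. The functions $p$ and $\tilde p$ are nonnegative and vanish for $u=1$. Hence $\ell\ge0$ and $L\ell=\tilde p_u(1,\cdot)\le0$. By \eqref{diagonal}, $\ell(1)=1$. Moreover, $\ell'(1)=0$, because $p_v$ vanishes on both sides of $\Delta$ that meet at $(1,1)$.

Write $\ell(v)=v^{1/2-\nu}\bar m(v^{2\nu})$. By \eqref{concave}, $\bar m$ is concave on $(0,1]$. It is nonnegative, and
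\[
\bar m(1)=1,\qquad\bar m'(1)=\frac{2\nu-1}{4\nu}\ge0.
\]
So $\bar m$ is nondecreasing and extends continuously to $[0,1]$. We set $m(y)=\bar m(y^\nu)$.

\emph{Step 3: Green's identity.}
Fix $z>0$ and let $\varphi(v)=v^{\nu+1/2}\Phi(v^2z)$, so that $L\varphi=4z\varphi$. For $0<\varepsilon\le u\le1$, put
\[
\mathcal P(u)=\int_\varepsilon^up(u,v)\varphi(v)\,dv,\qquad
F_{\varepsilon,z}(u)=\varphi'(\varepsilon)p(u,\varepsilon)-\varphi(\varepsilon)p_v(u,\varepsilon).
\]
Differentiating twice, using \eqref{goursat} and \eqref{diagonal}, and integrating by parts in $v$, we obtain
\[
L\mathcal P-4z\mathcal P=-2\varphi+F_{\varepsilon,z}.
\]
The boundary values are
\[
\mathcal P(\varepsilon)=\mathcal P(1)=0,\qquad
\mathcal P'(\varepsilon)=(1-\varepsilon)\varphi(\varepsilon),\qquad
\mathcal P'(1)=-\int_\varepsilon^1\ell\varphi\,dv.
\]
Multiplying the equation by $\varphi$ and integrating over $[\varepsilon,1]$ gives
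\begin{equation}\label{green}
2\int_\varepsilon^1\varphi^2du
=\Phi(z)\int_\varepsilon^1\ell\varphi\,dv+(1-\varepsilon)\varphi(\varepsilon)^2
+\int_\varepsilon^1F_{\varepsilon,z}\,\varphi\,du.
\end{equation}
Differentiating \eqref{riccati} shows that $(z^{\nu+1}w'\Phi^2)'=z^\nu\Phi^2$. Hence, as $\varepsilon\downarrow0$, the left-hand side of \eqref{green} tends to
\[
\int_0^1y^\nu\Phi(yz)^2dy=\Psi(z)\Phi(z).
\]

\emph{Step 4: the boundary term.}
Let
\[
F_\varepsilon(u)=(\nu+\tfrac12)\varepsilon^{\nu-1/2}p(u,\varepsilon)-\varepsilon^{\nu+1/2}p_v(u,\varepsilon).
\]
By \eqref{signs}, this is a sum of two nonnegative terms. Therefore $F_{\varepsilon,z}=(1+o(1))F_\varepsilon$ uniformly in $u$ as $\varepsilon\downarrow0$. Also, $LF_\varepsilon\le0$ by \eqref{signs}, $F_\varepsilon(1)=0$, and
\begin{align*}
-F_\varepsilon'(1)
&=(\nu+\tfrac12)\varepsilon^{\nu-1/2}\ell(\varepsilon)-\varepsilon^{\nu+1/2}\ell'(\varepsilon)\\
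&=2\nu\bigl(\bar m(\varepsilon^{2\nu})-\varepsilon^{2\nu}\bar m'(\varepsilon^{2\nu})\bigr)
\le2\nu\,m(\varepsilon^2).
\end{align*}
Write $F_\varepsilon(u)=u^{1/2-\nu}g_\varepsilon(u^{2\nu})$. By \eqref{concave}, $g_\varepsilon$ is concave on $[\varepsilon^{2\nu},1]$, and the preceding estimate gives
\[
0\le g_\varepsilon(s)\le m(\varepsilon^2)(1-s).
\]
These functions are uniformly bounded, concave, and independent of $z$. Along some sequence $\varepsilon\downarrow0$ they converge on $(0,1)$ to a concave function $g$ with $0\le g(s)\le m(0)(1-s)$. We pass to the limit in \eqref{green} by bounded convergence and substitute $y=v^2$ and $y=u^2$:
\begin{equation}\label{division2}
2\Psi(z)\Phi(z)=\Phi(z)\int_0^1m(y)\Phi(yz)\,dy+\int_0^1g(y^\nu)\Phi(yz)\,dy.
\end{equation}

\emph{Step 5: the measure $\Pi$.}
Since $g$ is concave and $g(1-)=0$,
\[
g(s)=g(0+)(1-s)+\int_{(0,1)}\min\{s'(1-s),\,s(1-s')\}\,(-g'')(ds').
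\]
Putting $s=y^\nu$ and $s'=c^\nu$, we can write this as
\[
g(y^\nu)=\int_{[0,1)}y^\nu\bigl(\max\{y,c\}^{-\nu}-1\bigr)\,\Pi(dc),
\]
where $\Pi$ is nonnegative and has total mass $\lim_{s\uparrow1}g(s)/(1-s)\le m(0)$. Finally,
$zy^\nu\Phi(yz)=\partial_y\bigl(y^{\nu+1}\partial_y\Phi(yz)\bigr)$, so integration by parts gives
\[
\int_0^1y^\nu\bigl(\max\{y,c\}^{-\nu}-1\bigr)\Phi(yz)\,dy=\frac\nu z\bigl(\Phi(z)-\Phi(cz)\bigr).
\]
Substituting this into \eqref{division2} and dividing by $\Phi(z)$, we obtain \eqref{division}.
\end{proof}

\subsection{A Stieltjes representation for $1<k<3$}

In this subsection, $\abs\nu<\frac12$ and $\gamma=\nu+\frac12\in(0,1)$. We write $I=I_\nu$ and $K=K_\nu$. For $x>0$, the continuation formula for $K$ reads
\begin{equation}\label{continuation}
e^{-i\pi\nu}K(xe^{-i\pi})=K(x)+\alpha I(x),\qquad\alpha=i\pi e^{-i\pi\nu}.
\end{equation}
Since $\im\alpha=\pi\cos\pi\nu>0$, the function $G(x)=\abs{K(x)+\alpha I(x)}^2$ is positive. It satisfies $G(x)\sim\pi e^{2x}/(2x)$ as $x\to\infty$. We use two known results.

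First, $K$ has no zeros in $\abs{\arg x}<\pi$, and there
\begin{equation}\label{HM}
-\frac{K'(x)}{K(x)}=1+\int_{[0,\infty)}\frac{\mu(dy)}{x+y},\qquad
\mu(dy)=\abs\nu\delta_0(dy)+\frac{\cos\pi\nu}{yG(y)}\,dy.
\end{equation}
This is \cite[Theorem 2.1]{HM}, combined with $K_\nu'=\nu K_\nu/x-K_{\nu+1}$. Letting $x\to\infty$ shows that $\mu$ has total mass $\frac12$.

Second, the random variable $T_0$ in \eqref{Tc}, whose Laplace transform is $1/\Phi$, is a Bessel hitting time. Its density is given by the eigenvalue expansion \cite{Kent}
\begin{equation}\label{kent}
\sum_{n=1}^\infty\frac{e^{-z_nt}}{\Phi'(-z_n)}\ge0,\qquad t>0.
\end{equation}

\begin{lemma}\label{l:stieltjes}
Let $\abs\nu<\frac12$ and $\gamma=\nu+\frac12$. There is a positive random variable $\Xi$ such that \eqref{stieltjes} holds.
\end{lemma}

\begin{proof}
Let $S(\zeta)$ denote the left-hand side of \eqref{stieltjes}. We continue $S$ to $\mathbb C\setminus(-\infty,0]$ and determine the sign of its imaginary part on the cut.

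\emph{Step 1: reduction to a Laplace transform.}
For a solution $f$ of the modified Bessel equation of order $\nu$, put
\[
\mathcal Q[f]=\frac fx\Bigl(\frac{xf'}f\Bigr)'=\Bigl(1+\frac{\nu^2}{x^2}\Bigr)f-\frac{(f')^2}f.
\]
Since $xI'/I=\nu+2w(x^2/4)$, we have $\mathcal Q[I](x)=I(x)w'(x^2/4)$. By \eqref{hprime},
\[
h'(\theta)=\frac{e^{-\theta}\theta^{-\nu-1}}{\Gamma(\nu+1)}\int_0^\infty z^\nu\Psi(z)e^{-z/\theta}dz.
\]
Let $v=\sqrt{1+\zeta}$. Using $\int_0^\infty\theta^{-1/2}e^{-v^2\theta-z/\theta}d\theta=\sqrt\pi\,v^{-1}e^{-2v\sqrt z}$ and substituting $z=x^2/4$, we get
\begin{equation}\label{SM}
S(\zeta)=\frac{\sqrt\pi}{2^{\nu+1}}\,\frac{\zeta^\gamma}v\,M(v),
\end{equation}
where, for $v>1$,
\begin{equation}\label{M}
M(v)=\int_0^\infty x^{\nu+1}\mathcal Q[I](x)e^{-vx}dx
=\frac{2^{-\nu}}{\Gamma(\nu+1)}\int_0^\infty x^{2\nu+1}\Psi(x^2/4)e^{-vx}dx.
\end{equation}

\emph{Step 2: comparison with the Macdonald function.}
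Consider
\[
\mathcal K(x)=-x^{\nu+1}\mathcal Q[K](x)=x^\nu K(x)\Bigl(-\frac{xK'(x)}{K(x)}\Bigr)'.
\]
We compute its inverse Laplace transform $\chi$ in two ways. For $\re x>0$, a classical integral and \eqref{HM} give
\[
x^\nu K(x)=c_\nu\int_1^\infty e^{-xs}(s^2-1)^{-\gamma}ds,\qquad
\Bigl(-\frac{xK'}K\Bigr)'=1+\int_0^\infty e^{-xs}\beta(s)\,ds,
\]
where $c_\nu=2^\nu\sqrt\pi/\Gamma(1-\gamma)$ and $\beta(s)=s\int ye^{-sy}\mu(dy)$. By the growth of $G$, the function $\beta$ is analytic for $\re s>-2$. The convolution theorem yields $\mathcal K(x)=\int_1^\infty e^{-xv}\chi(v)\,dv$, where $\chi(v)=(v-1)^{-\gamma}A(v)$ and
\[
A(v)=c_\nu\left[(v+1)^{-\gamma}+(v-1)\int_0^1\frac{\beta\bigl((1-s)(v-1)\bigr)}{s^\gamma\bigl(2+s(v-1)\bigr)^\gamma}\,ds\right].
\]
The function $A$ is analytic for $\re v>-1$ and real on $(-1,\infty)$.

On the other hand, $\mathcal K$ is analytic in the cut plane and continuous up to both edges of the cut away from zero. Uniformly in $\abs{\arg x}\le\pi$, we have $e^x\mathcal K(x)=O(\abs x^{\nu-1/2})$ as $x\to\infty$. As $x\to0$, the series for $K$ gives $x\mathcal K(x)\sim Cx^{\nu+\abs\nu}$ with $C>0$ if $\nu\ne0$, and $x\mathcal K(x)\sim1/\log(1/x)$ if $\nu=0$. In all cases, $c_0=\lim_{x\to0}x\mathcal K(x)$ exists and is nonnegative. By Jordan's lemma, we may fold the inversion contour around the negative half-axis:
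\begin{equation}\label{hankel}
\chi(v)=c_0+\frac1\pi\int_0^\infty\im\mathcal K(xe^{-i\pi})\,e^{-vx}dx,\qquad v>1.
\end{equation}
The operator $\mathcal Q$ is homogeneous of degree one and invariant under $x\mapsto-x$. So \eqref{continuation} gives
$\mathcal K(xe^{-i\pi})=x^{\nu+1}\mathcal Q[K+\alpha I](x)$.
From the Wronskian $I'K-IK'=1/x$ we obtain
\[
\mathcal Q[K+\alpha I]=\mathcal Q[K]+\alpha\mathcal Q[I]+\frac\alpha{x^2IK(K+\alpha I)},
\]
and hence
\[
\im\mathcal Q[K+\alpha I]=\pi\cos(\pi\nu)\Bigl(\mathcal Q[I]+\frac1{x^2IG}\Bigr).
\]
Substituting this into \eqref{hankel}, we arrive at
\begin{equation}\label{key}
\cos(\pi\nu)M(v)=(v-1)^{-\gamma}A(v)-B(v),\qquad
B(v)=c_0+\int_{(0,\infty)}\frac{x^\nu e^{-vx}}{I(x)}\,\mu(dx).
\end{equation}
The function $B$ is analytic for $\re v>-1$ and positive on $(-1,\infty)$.

\emph{Step 3: continuation and the interval $(-1,0)$.}
By \eqref{SM} and \eqref{key},
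\begin{equation}\label{Scont}
S(\zeta)=\frac{\sqrt\pi}{2^{\nu+1}\cos\pi\nu}\cdot\frac{(v+1)^\gamma A(v)-\zeta^\gamma B(v)}v,\qquad v=\sqrt{1+\zeta}.
\end{equation}
Thus $S$ is analytic in $\mathbb C\setminus(-\infty,0]$. It is continuous up to each edge of the cut, except at $\zeta=-1$, where it is $O(\abs{1+\zeta}^{-1/2})$. Since $\cos\pi\nu=\sin\pi\gamma$,
\begin{equation}\label{S0}
S(0+)=\frac{\sqrt\pi\,c_\nu}{2^{\nu+1}\sin\pi\gamma}=\frac{\Gamma(\gamma)}2.
\end{equation}
For $\zeta=-q+i0$ with $0<q<1$, we have $v\in(0,1)$, and \eqref{Scont} gives
\[
\im S(-q+i0)=-\frac{\sqrt\pi}{2^{\nu+1}}\,\frac{q^\gamma B(v)}v<0.
\]

\emph{Step 4: decay and the half-line $(-\infty,-1)$.}
The closed upper half-plane of $\zeta$ corresponds to the closed first quadrant of $v$. In a sector $\abs{\arg x}\le\vartheta<\pi/2$, we have $\abs{\Phi(x^2/4)}\le e^{\re x}$, and the sum in \eqref{Psi} is bounded. So the path in \eqref{M} may be rotated to the ray $\arg x=-\vartheta$. The rotated integral represents $M$ in the part of the quadrant where $\re\bigl((v-1)e^{-i\vartheta}\bigr)>0$. Taking $\vartheta=\pi/4$, we find that $M(v)=O(\abs v^{-2\nu-2})$ in the quadrant. Therefore
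\begin{equation}\label{decay}
S(\zeta)=O(1/\abs\zeta),\qquad\zeta\to\infty.
\end{equation}

Now let $q>1$ and $\tau=\sqrt{q-1}$, so that $v=i\tau$. Choose $\delta\in(0,\pi/2)$ with $\tan\delta<\tau$, take $\vartheta=\pi/2-\delta$, and substitute $x=e^{-i\pi/2}y$. Then
\[
S(-q+i0)=-C_q\int_{\arg y=\delta}y^{2\nu+1}\Psi(-y^2/4)e^{-\tau y}dy,\qquad C_q>0.
\]
The integral along $\arg y=-\delta$ is the complex conjugate of this one. Between the two rays, the integrand has simple poles at the points $j_n$. By \eqref{Psi}, the residues are
\[
-\tfrac12\,j_n^{2\nu+2}\Phi'(-z_n)e^{-\tau j_n}.
\]
We close the contour by vertical segments on $\re y=\pi(l+\nu/2+1/4)$, with integer $l\to\infty$. On these segments $\abs{J_\nu(y)}$ is comparable to $\abs y^{-1/2}e^{\abs{\im y}}$. Since $\Psi=\Phi-\nu\Phi'-z(\Phi')^2/\Phi$, the integrand is bounded there by a power of $\abs y$ times $e^{(\tan\delta-\tau)\re y}$, so the segments contribute nothing in the limit. The residue theorem gives
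\[
\im S(-q+i0)=-\frac{\pi C_q}2\,\Sigma,\qquad
\Sigma=\sum_{n=1}^\infty j_n^{2\nu+2}\Phi'(-z_n)e^{-\tau j_n}.
\]

\emph{Step 5: $\Sigma\ge0$.}
We have $\Phi'(-z_n)=\Gamma(\nu+1)(2/j_n)^{\nu+1}J_{\nu+1}(j_n)$. The Wronskian at $x=ij_n$ gives $\abs{J_{\nu+1}(j_n)K(ij_n)}=1/j_n$. Hence
\[
\Sigma=4^{\nu+1}\Gamma(\nu+1)^2\sum_{n=1}^\infty\frac{D(4z_n)}{\Phi'(-z_n)},\qquad
D(s)=\frac{e^{-\tau\sqrt s}}{s\abs{K(i\sqrt s)}^2}.
\]
By \eqref{HM}, $\frac d{ds}\log\abs{K(i\sqrt s)}^2=-\int(s+y^2)^{-1}\mu(dy)$. As $\mu$ has mass $\frac12$,
\[
-(\log D)'(s)=\frac\tau{2\sqrt s}+\frac1{2s}+\int\frac{y^2}{s(s+y^2)}\,\mu(dy).
\]
The right-hand side is completely monotone, and therefore so is $D$. Since $D(\infty)=0$, we can write $D(4z)=\int_{(0,\infty)}e^{-zt}\Lambda(dt)$ with a nonnegative measure $\Lambda$. Thus $\Sigma$ is a positive multiple of the integral of \eqref{kent} against $\Lambda$. The sum and the integral can be interchanged because $1/\abs{\Phi'(-z_n)}$ grows polynomially in $n$ and $D(4z_n)$ decays exponentially. Hence $\Sigma\ge0$.

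\emph{Step 6: conclusion.}
We have shown that $\varrho(q)=-\frac1\pi\im S(-q+i0)\ge0$ for all $q>0$, $q\ne1$. By Step 3 and \eqref{decay}, Cauchy's formula around the cut gives
\[
S(\zeta)=\int_0^\infty\frac{\varrho(q)}{q+\zeta}\,dq.
\]
By \eqref{S0} and monotone convergence, $2\varrho(q)/(\Gamma(\gamma)q)$ is a PDF on $(0,\infty)$. A random variable $\Xi$ with this PDF satisfies \eqref{stieltjes}.
\end{proof}

\subsection{Minima of normalized Bessel functions}

\begin{lemma}\label{l:minima}
If $\nu\in\{\frac12,1,\frac32,2,\dots\}$, then $\nu\,\omega_{\nu+1}<0.26$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{recursion}
\omega_{\nu+1}\le\frac2e\,\omega_\nu,\qquad\nu\ge1.
\end{equation}
The function $y(s)=\Omega_{\nu+1}(s)=\Phi(-s)$ satisfies
\[
sy''+(\nu+1)y'+y=0,\qquad sy'+\nu y=\nu\,\Omega_\nu.
\]
Since $\bigl(y^2+s(y')^2\bigr)'=-(2\nu+1)(y')^2$, the successive extrema of $y$ decrease in modulus. So the minimum of $y$ is attained between its first two zeros $z_1$ and $z_2$.

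For $0\le\tau\le\log(z_2/z_1)$, put $g(\tau)=-e^{\nu\tau/2}y(z_1e^\tau)\ge0$. Then $g''=-(z_1e^\tau-\nu^2/4)g\le0$, because $j_1>\nu$. Moreover, $g(0)=0$ and $g'(0)=-\nu\,\Omega_\nu(z_1)\le\nu\omega_\nu$. Hence
\[
-y(z_1e^\tau)\le\omega_\nu\,\nu\tau e^{-\nu\tau/2}\le\frac2e\,\omega_\nu,
\]
which proves \eqref{recursion}.

For $\nu=\frac12$, we have $\nu\omega_{\nu+1}\le\omega_1/2<0.21$ by \eqref{omega-values}. Otherwise, let $n=\lfloor\nu\rfloor\ge1$. By the monotonicity of $\omega_\gamma$ and \eqref{recursion},
\[
\nu\,\omega_{\nu+1}\le(n+\tfrac12)\,\omega_{n+1}\le(n+\tfrac12)(2/e)^{n-1}\omega_2.
\]
The factor $(n+\frac12)(2/e)^{n-1}$ is largest for $n=3$, where it equals $14/e^2<1.9$. By \eqref{omega-values}, $\nu\omega_{\nu+1}<1.9\cdot0.133<0.26$.
\end{proof}

\end{document}
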